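# A Short Proof of the Linear Programming Characterization of Worst Cases in Distributed Submodular Maximization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Downie, Gharesifard, and Smith showed that, for normalized monotone submodular maximization with one action chosen per agent and an acyclic information graph, a linear program produces a worst-case function for the distributed greedy strategy. We give a short, self-contained proof of their theorem. It substitutes one greedy solution and one optimal solution into the constraints of the program, and needs no reduction to an equivalent instance. The same substitution argument expresses the worst-case ratio for $n$ agents as a program with $2^n$ variables instead of $4^n$.**

## I. Introduction

In distributed submodular maximization, agents choose actions in turn to maximize a common objective with diminishing returns. Each agent acts greedily, but sees only the earlier choices that an information graph reveals to it. Gharesifard and Smith [1] introduced this model and bounded its performance by clique and chromatic numbers. Grimsman et al. [2] gave bounds in terms of the fractional independence number.

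Linear programs have been used to analyze greedy algorithms since the work of Nemhauser, Wolsey, and Fisher [3]. Downie, Gharesifard, and Smith [4, Theorem V.1] showed that one such program gives the exact worst-case ratio of any information graph, together with a function attaining it. The survey [5] places this result in context. The proof in [4], the only one known to us, rests on a five-part lemma. That lemma replaces an arbitrary instance by an instance with two actions per agent and the *same* competitive ratio. It must therefore control every admissible set and every greedy run of the new instance.

This control is unnecessary, because the constraints of the program refer to a single greedy run. We check those constraints and nothing else. The remaining properties are needed only for an optimizer of the program, where a chain of inequalities forces them.

Two ingredients come from earlier work. Composing the objective with a map between ground sets appears in [1, Section III] and in [4], and we keep this device. The idea of leaving "worst" and "optimal" to be enforced by the outer optimization appears in the price-of-anarchy analysis of Paccagnan, Chandan, and Marden [6, Section IV-B].

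*Statement of Contributions:* We prove [4, Theorem V.1] under its original assumptions, with no reduction lemma, no case distinction, and no comparison of different greedy runs. An example shows that the omitted comparison can in fact fail for the construction in [4]. As supplements, we derive a smaller program and use it to check by hand that adding an edge can lower the worst-case ratio. No proof below relies on a cited result.

## II. Preliminaries

Let $X$ be a finite set. A function $f:2^X\to\mathbb R$ is *normalized* if $f(\emptyset)=0$, *monotone* if $f(S)\le f(T)$ whenever $S\subseteq T$, and *submodular* if

$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\quad\text{for all } S,T\subseteq X. \tag{1}$$

Write $f(x|S)=f(S\cup\{x\})-f(S)$. For $S\subseteq T$ and $x\notin T$, applying (1) to $S\cup\{x\}$ and $T$ gives the diminishing returns inequality $f(x|S)\ge f(x|T)$.

## III. Linear Programming Representation

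As in [4], a vector $v$ indexed by the subsets of $X$ represents the function $f_v(S)=v_S$. This function is normalized, monotone, and submodular exactly when

$$v_S+v_T\ge v_{S\cup T}+v_{S\cap T}\quad\text{for all } S,T\subseteq X, \tag{2}$$

$$v_\emptyset=0,\qquad v_X\ge v_{X\setminus\{x\}}\quad\text{for all } x\in X. \tag{3}$$

Indeed, these constraints give $f_v(x|S)\ge f_v(x|X\setminus\{x\})\ge0$ for $x\notin S$, which is monotonicity.

## IV. Distributed Submodular Maximization

### A. Problem Definition

Fix a directed acyclic graph $\mathcal G=(V,E)$ on the agents $V=\{1,\dots,n\}$, and let $\mathcal N(i)=\{j\mid(j,i)\in E\}$. An *instance* $(f,X)$ consists of disjoint nonempty finite action sets $X_1,\dots,X_n$ with union $X$, and a normalized, monotone, submodular function $f:2^X\to\mathbb R$.

A set is *admissible* if it contains at most one element of each $X_i$. An *optimal solution* $OPT$ is an admissible set of largest value. By monotonicity, it can be chosen to meet every $X_i$. We require $f(OPT)>0$ of an instance, since otherwise the ratios below are undefined.

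A set $S_{\mathcal G}=\{x_1,\dots,x_n\}$ is a *greedy solution* if

$$x_i\in\arg\max_{x\in X_i} f\big(x\,\big|\,\{x_j\mid j\in\mathcal N(i)\}\big)\quad\text{for all } i\in V. \tag{4}$$

### B. Performance Guarantees

The competitive ratios of an instance and of the graph are

$$\gamma(f,X,\mathcal G)=\min_{S_{\mathcal G}}\frac{f(S_{\mathcal G})}{f(OPT)},\qquad \gamma(\mathcal G)=\inf_{f,X}\gamma(f,X,\mathcal G).$$

The minimum is over all greedy solutions, and the infimum is over all instances.

### C. Linear Programming Approach

Let $A=\{a_1,\dots,a_n\}$ and $B=\{b_1,\dots,b_n\}$ be disjoint, and set $X'_i=\{a_i,b_i\}$ and $X'=A\cup B$. For $J\subseteq V$, write $B_J=\{b_j\mid j\in J\}$. For a function $f_v$ on $2^{X'}$, the set $B$ satisfies (4) exactly when

$$v_{B_{\mathcal N(i)}\cup\{b_i\}}\ge v_{B_{\mathcal N(i)}\cup\{a_i\}}\quad\text{for all } i\in V. \tag{5}$$

## V. Worst-Case Functions Using Linear Programs

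### A. Linear Program Formulation

Let $K$ be the set of vectors satisfying (2), (3), and (5) on the ground set $X'$. These constraints are linear and homogeneous, so $K$ is a convex cone. Program (8) of [4], with $\mu=1$, is

$$\max\ v_A\quad\text{s.t.}\quad v\in K,\quad v_B=1. \tag{6}$$

### B. Main Result

**Theorem V.1** ([4, Theorem V.1])**.** *Let $\mathcal G$ be a directed acyclic information graph, and let $v^*$ be any optimal solution of (6). Then $f_{v^*}$ is a worst-case function among all normalized, monotone, submodular instances:*

$$\gamma(\mathcal G)=\gamma(f_{v^*},X',\mathcal G)=\frac{f_{v^*}(B)}{f_{v^*}(A)}.$$

*Proof.* Take any instance $(f,X)$, any greedy solution $S_{\mathcal G}=\{x_1,\dots,x_n\}$, and $OPT=\{y_1,\dots,y_n\}$, where $x_i,y_i\in X_i$. Define

$$p(b_i)=x_i,\qquad p(a_i)=y_i,\qquad w_S=f(p(S))\quad\text{for } S\subseteq X'.$$

The vector $w$ satisfies (3) because $f$ is normalized and monotone, and it satisfies (5) by (4). Every map, injective or not, has $p(S)\cup p(T)=p(S\cup T)$ and $p(S)\cap p(T)\supseteq p(S\cap T)$. Submodularity and monotonicity of $f$ therefore give

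$$w_S+w_T\ge f\big(p(S)\cup p(T)\big)+f\big(p(S)\cap p(T)\big)\ge w_{S\cup T}+w_{S\cap T}. \tag{7}$$

Hence $w\in K$, and so $(v^*+w)/(1+w_B)$ is feasible for (6). Its objective value is at most $v^*_A$, which rearranges to $w_A\le v^*_Aw_B$. That is,

$$0<f(OPT)\le v^*_A\,f(S_{\mathcal G}).$$

The instance and the greedy solution were arbitrary, so $v_A^*>0$ and $\gamma(\mathcal G)\ge 1/v^*_A$.

Finally, $(f_{v^*},X')$ is itself an instance in which $B$ is greedy and $A$ is admissible. Thus

$$\frac1{v^*_A}\le\gamma(\mathcal G)\le\gamma(f_{v^*},X',\mathcal G)\le\frac{f_{v^*}(B)}{f_{v^*}(A)}=\frac1{v^*_A},$$

and equality holds throughout. ∎

Equality in the last inequality also shows that $A$ is optimal for $f_{v^*}$ and that $B$ is a worst greedy solution for it. The proof asks neither property of $f_w$. By contrast, the proof of [4, Lemma V.2] argues both for this intermediate function, and the second can fail.

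**Example V.2.** Take three agents and the single edge $(1,2)$. Actions are sets, and $f$ is the size of their union. With $C=\{7,8,9,10\}$, the actions are:

- Agent 1: $x_1=\{1,2\}$ and $y_1=\{3,4\}$.
- Agent 2: $x_2=\{3,4\}\cup C$, $y_2=\{1,2,5,6\}$, and $z=\{1,2,5\}\cup C$.
- Agent 3: $x_3=C$.

The marginal gains of $x_2,y_2,z$ are $6,2,5$ after $x_1$, and $4,4,7$ after $y_1$. The greedy solutions are therefore $\{x_1,x_2,x_3\}$ and $\{y_1,z,x_3\}$, with values $8$ and $9$. The unique optimal solution is $\{y_1,y_2,x_3\}$, with value $10$.

Keeping only the actions of the worst greedy solution and the optimal solution deletes $z$. Then $\{y_1,x_2,x_3\}$ becomes greedy, and its value is $6<8$. Duplicating $x_3$, as in [4], does not change this. So that construction need not preserve the competitive ratio, although the theorem it was meant to establish is true.

## VI. Worst-Case Studies

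This section gives consequences of Theorem V.1. None of it is used in the proof above.

### A. Size of Worst-Case Functions

We first recover [4, Corollary VI.1], by checking that (6) always has an optimal solution.

**Corollary VI.1.** *For every directed acyclic graph $\mathcal G$ on $n$ agents, the infimum $\gamma(\mathcal G)$ is attained by an instance with $2n$ actions, two for each agent.*

*Proof.* The vector $v_S=|S|/n$ is feasible for (6). Every feasible $v$ has $v_{\{b_i\}}\le v_B=1$ and

$$v_{\{a_i\}}\le v_{B_{\mathcal N(i)}\cup\{a_i\}}\le v_{B_{\mathcal N(i)}\cup\{b_i\}}\le1.$$

Hence $0\le v_S\le\sum_{x\in S}v_{\{x\}}\le|S|$. The feasible region is nonempty and compact, so an optimizer exists and Theorem V.1 applies. ∎

The elements of $A$ can be eliminated from the program. Let $W=\bigcup_i\mathcal N(i)$ be the set of agents whose choice is seen by some agent.

**Proposition VI.2.** *For every directed acyclic graph $\mathcal G$,*

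$$\frac1{\gamma(\mathcal G)}=\max_g\Big[g(W)+\sum_{i\in V}g(i|\mathcal N(i))\Big], \tag{8}$$

*where $g$ ranges over the normalized, monotone, submodular functions on $2^V$ with $g(V)=1$.*

The first half of the proof adapts an estimate from the proof of [2, Theorem 1], with $W$ in place of $V$. The additive weights in the second half are also suggested by that proof.

*Proof.* Let $v^*$ be optimal for (6), and put $f=f_{v^*}$ and $g(J)=f(B_J)$. This $g$ is allowed in (8). Monotonicity, diminishing returns, and (5) give

$$v^*_A\le f(A\cup B_W)\le f(B_W)+\sum_i f(a_i|B_{\mathcal N(i)})\le g(W)+\sum_i g(i|\mathcal N(i)).$$

Conversely, given any $g$ allowed in (8), define for $S\subseteq X'$

$$q(S)=\{j\mid b_j\in S\}\cup\bigcup_{i:\,a_i\in S}\mathcal N(i),\qquad v_S=g(q(S))+\sum_{i:\,a_i\in S}g(i|\mathcal N(i)).$$

The map $q$ preserves unions and inclusions, so the calculation (7) shows that $g\circ q$ is submodular. It is also normalized and monotone. The second term of $v_S$ is additive with nonnegative weights, so $v$ satisfies (2) and (3). Both sides of (5) equal $g(\mathcal N(i)\cup\{i\})$, and $v_B=1$. Thus $v$ is feasible, and the bracket in (8) equals $v_A\le v^*_A$. Since $v^*_A=1/\gamma(\mathcal G)$, the result follows. ∎

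### B. Benefits of Information

By solving (6) numerically, the authors of [4] found that adding an edge can lower $\gamma$ from $1/3$ to $1/4$. Formula (8) lets us verify such an example by hand.

Take four agents with edges $(2,3)$ and $(2,4)$. The bracket in (8) is

$$g(\{1\})+g(\{2,3\})+g(\{2,4\})\le3.$$

After the edge $(1,2)$ is added, it is

$$2g(\{1,2\})+g(\{2,3\})+g(\{2,4\})-2g(\{2\})\le4.$$

The function $g(J)=\min\{1,|J\setminus\{2\}|\}$ attains both bounds. The two ratios are therefore exactly $1/3$ and $1/4$.

## VII. Conclusions

The theorem of [4] follows from two facts. Every greedy run, paired with an optimal solution, gives a point of the cone $K$, and every feasible point of the program gives an instance. Neither passage has to preserve the competitive ratio, because the two resulting bounds meet at an optimizer.
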